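# The Cost of Removing the Pre-Shared Key from Encrypted Distributed Optimization over Random Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xie and Chai protect distributed optimization over time-varying directed graphs from an eavesdropper with an AES key that all $m$ agents are assumed to share. We study the cost of removing this assumption. In our setting the graph is a fresh uniformly random directed ring or perfect matching at each iteration, each agent sends one $b$-bit message per iteration, and the optimizer must remain secret. With the key, $O(\log m)$ iterations solve a smooth, strongly convex problem to any fixed accuracy. Without pre-shared data, every algorithm needs $\Omega(m/(b+\log m))$ iterations if messages do not depend on the identity of their current receiver, and $\Omega(\sqrt{m/(b+\log m)})$ iterations if they may. These bounds hold whatever cryptography is used, because the attacker only runs the program of one agent. Assuming public-key encryption, we attain both bounds up to factors polynomial in the ciphertext length and $\log m$.

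## I. Introduction

In distributed optimization, $m$ agents exchange messages with their neighbors in order to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}
$$

where $f_i$ is held by agent $i$. Gradient tracking solves smooth, strongly convex instances at a linear rate over static, random and time-varying directed graphs [2]–[4]. Its messages, however, expose the iterates to anyone who observes the links.

Several defenses are available. Zero-sum masking protects against curious agents, but not against an observer of all links [5]. Paillier-based methods use a request and a reply on each undirected edge [6], or rely on a trusted agent [7]. Liu, Xie and Chai [1] encrypt gradient tracking with one common AES key. Their method works on time-varying directed graphs and needs a single exchange per iteration. They assume that the key has already been distributed, and refer to standard methods for that step [1, Remark 1]. We ask whether their algorithm can be made to work without this assumption at a comparable speed.

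The closest lower bounds fall into three groups. The first concerns group keys. The round bounds of Becker and Wille [8] are logarithmic in $m$, and the bounds for maintaining a key under membership changes apply to symbolic or black-box constructions [9]–[11]. The second group gives polynomial communication bounds without trusted setup, but uses Byzantine participants [12], [13]. The third is closest in method. Mahmoody, Qi and Rahimi [14] bound the number of updates in registration-based encryption, using the fact that a short public string carries little information about most users' keys, so that an attacker can resample a key. Their bound is nearly logarithmic. We know of no earlier polynomial round bound for honest agents, a passive eavesdropper and unrestricted cryptography on the networks considered here.

Our contributions are as follows.

1) *An unconditional lower bound:* On random rings and matchings, agents without pre-shared data need polynomially many iterations to learn an optimizer that an eavesdropper cannot learn, provided that messages are short (Theorems 1 and 2). The same bound applies to group key agreement.

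2) *The optimal exponents:* The exponent of $m$ is $1$ when messages do not depend on their current receiver, as in [1]. It is $1/2$ when they may. Under public-key encryption, both exponents are attained (Theorem 3).

3) *The source of the cost:* A polylogarithmic number of iterations suffices if matched agents exchange messages twice per iteration, or if future graphs are known (Theorem 3). Thus, on random matchings, the reduction from two exchanges to one achieved in [1] depends on pre-shared data.

**Table I.** Iterations needed for fixed accuracy with a secret optimizer. Here $\ell\ge\log m$ bounds the length of a ciphertext and $b\ge\ell$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Pre-shared key | – | $O(\log m)$ |
| No key, message independent of receiver | $\Omega(m/b)$ | $O((m\ell/b+1)\log m)$ |
| No key, message may depend on receiver | $\Omega(\sqrt{m/b})$ | $O((\sqrt{m\ell/b}+\log m)\log^2m)$ |
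| No key, matchings, two exchanges | – | $O(\log m)$ |
| No key, graphs known in advance, $b\ge C\ell\log m$ | – | $O(\log^2m)$ |

The resampling attack is in the spirit of [14]. The difficulty here is that there is no short public string. The network carries $mb$ bits in every iteration, and agents may code over everything they have heard. We handle this with ghost samples, as in sequential symmetrization [15], and a negative quadratic term, as in offset complexity bounds [16]. The upper bounds adapt known routing methods.

Section II defines the model, and Section III describes the attack and the algorithms. Sections IV and V prove the lower and upper bounds. Section VI concludes.

*Notations:* The agent set is $\mathcal V=\{1,\dots,m\}$, where $m\ge4$ is even. Logarithms are binary. For $c:\mathcal V^2\to\mathbb R$, let $\langle c\rangle=m^{-2}\sum_{u,v}c(u,v)$ and $\operatorname{Var}(c)=\langle c^2\rangle-\langle c\rangle^2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The $u$th unit vector is $e_u$.

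## II. Problem Formulation and Preliminaries

### A. Communication Model

The graphs $\mathcal G(1),\dots,\mathcal G(K)$ are independent. In the *ring model*, each is a uniformly random directed Hamiltonian cycle on $\mathcal V$. Every such sequence satisfies the connectivity assumption of [1] with window length one. In the *matching model*, each is a uniformly random perfect matching whose edges are used in both directions.

At iteration $k$, agent $i$ has one in-neighbor $p_k(i)$ and one out-neighbor $q_k(i)$. These coincide in the matching model. All agents simultaneously send a $b$-bit message, where $b\ge1$. Afterwards, agent $i$ obtains the observation

$$
o_i(k)=\big(p_k(i),\ \text{the message received},\ q_k(i)\big).
$$

Agent $i$ starts with $f_i$, public data $\omega$, and a private seed $\xi_i$. The seed contains its random coins and any secrets supplied in advance. The public data may include a reference string or a random oracle. The graphs are independent of $\omega$ and the seeds. After $K$ iterations, the agent outputs

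$$
g_i\big(\xi_i,o_i(1),\dots,o_i(K)\big),
$$

where the map $g_i$ may depend on $f_i$ and $\omega$. Programs are defined on all inputs of the right format, and the lower bound places no limit on their memory or running time.

**Definition 1.** An algorithm is *oblivious* if the message of agent $i$ at iteration $k$ depends only on $f_i$, $\omega$, $\xi_i$ and $o_i(1),\dots,o_i(k-1)$. It is *addressed* if the message may also depend on $q_k(i)$.

**Definition 2.** A set $\mathcal U\subseteq\mathcal V$ is *unkeyed* if its agents sample their own seeds, independently of each other and of $(\omega,(\xi_j)_{j\notin\mathcal U})$. An algorithm is *keyless* if $\mathcal V$ is unkeyed.

In particular, an unkeyed agent has not registered a public key with the other agents beforehand.

### B. Optimization and Secrecy Requirements

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, with $\|\nabla f_i(0)\|\le R$. The average $f$ is $\mu$-strongly convex, with minimizer $x^*$. The parameters $d$, $L\ge\mu>0$, $R>0$ and $0<\varepsilon<R/(4\mu)$ are fixed. Constants in upper bounds may depend on them.

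**Definition 3.** An algorithm is *accurate* if, on every instance, each agent's output is within $\varepsilon$ of $x^*$ with probability at least $0.9$.

**Definition 4.** The eavesdropper sees $\omega$, the graphs and all messages. An algorithm is *secret* if no efficient eavesdropper distinguishes any two given instances with non-negligible advantage.

Definition 4 is the usual notion of semantic security, with $m$ at most polynomial in the security parameter. It protects $x^*$ as well as the gradients. The privacy definition in [1] mentions only gradients, but its encrypted algorithm has this stronger property when a secure encryption mode is used (Lemma 5). Any algorithm that hides its convergent iterates must also hide $x^*$. We make no claim about algorithms that publish $x^*$, or about honest-but-curious agents.

### C. The Keyed Algorithm

Only the upper bounds use the next assumption.

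**Assumption 2.** A pseudorandom function (such as AES) and a perfectly correct, semantically secure public-key encryption scheme are available.

Let $\Pi(k)$ be the permutation matrix with $\Pi(k)_{iu}=1$ when $p_k(i)=u$, and let $A(k)=(I+\Pi(k))/2$. The weight rule of [1] permits these matrices. With them, the push-sum normalizers equal one and the updates of [1] become

$$
\begin{aligned}
\mathbf x(k)&=A(k)\big(\mathbf x(k-1)-\eta\,\mathbf s(k-1)\big),\\
\mathbf s(k)&=A(k)\mathbf s(k-1)+\nabla\mathbf f(\mathbf x(k))-\nabla\mathbf f(\mathbf x(k-1)).
\end{aligned} \tag{2}
$$

Row $i$ of each matrix belongs to agent $i$. We start from $\mathbf x(0)=0$ and $\mathbf s(0)=\nabla\mathbf f(0)$. At the first iteration, the random signed weights of [1] may be used instead, provided that they lie in a fixed bounded interval.

To obtain finite messages, a sender rounds each transmitted number to a multiple of $\delta$ and deducts the rounded amount from its own share. Messages have a fixed length and are encrypted in counter mode, with the sender and the iteration included in the counter. We call this the *keyed algorithm*. It is oblivious.

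Let $\ell\ge\log m$ be large enough that $\ell$ bits can encode a message of the keyed algorithm, a public key, a public-key encryption of the AES key, or a blank, together with an agent label.

## III. Attack and Algorithm Design

The attack imitates one agent, using fresh coins in place of that agent's seed.

**Algorithm 1: Replay attack on an unkeyed set $\mathcal U$**

1. Choose $i\in\mathcal U$ uniformly at random.
2. Record $o_i(1),\dots,o_i(K)$ from the links.
3. Draw an independent copy $\xi_i'$ of the seed and output $g_i(\xi_i',o_i(1),\dots,o_i(K))$.

The attacker needs $f_i$. In our hard instances, the attacked agents have a fixed, publicly known objective.

For the upper bounds, agent 1 draws an AES key and every other agent draws a public-key pair. The agents distribute the AES key and then run the keyed algorithm. An agent that lacks a required item or the key sends blanks, which the keyed algorithm reads as zeros.

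**Algorithm 2: Oblivious key distribution**

To *flood* an item, every agent holding it forwards it at each of $t_0=\lceil5\log m\rceil+3$ iterations. Up to $\lfloor b/\ell\rfloor$ items are flooded at the same time.

1. Flood the public keys of agents $2,\dots,m$.
2. Agent 1 encrypts the AES key under each public key, and these ciphertexts are flooded.

An addressed algorithm can instead leave copies of a packet with many agents and wait until one of them meets the destination. This is the redundant relaying idea of Neely and Modiano [19]. Call a set of packets a *batch* if their sources are distinct and their destinations are distinct.

**Algorithm 3: Addressed key distribution**

For $t=0,\dots,\lceil\log m\rceil-1$, deliver two batches. In the first, each agent $i+2^t\le m$ with $1\le i\le2^t$ sends its public key to agent $i$. In the second, agent $i$ returns the encrypted AES key.

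Put $j=\lfloor\log\min\{b/\ell,m\}\rfloor$ and $T=\lceil2\sqrt{m/2^j}\rceil$. To deliver a batch, repeat the following trial $\lceil3\log m\rceil+1$ times.

1. Each agent starts a list containing its packet or a blank. For $j$ iterations, it sends its list and appends the list that it receives.
2. For $T$ iterations, it sends the resulting list of $2^j$ entries unchanged and stores all packets that it receives.
3. For $T$ iterations, it sends the packet addressed to its current out-neighbor, if it holds that packet.

## IV. Lower Bound Analysis

We compare the execution with imaginary observations produced by two randomly chosen *ghost* senders per iteration. The ghosts' messages have a short description, which permits a union bound. Averaging over two ghosts halves a variance, and this gain pays for the fluctuations of all $K$ iterations together.

### A. Construction and Supporting Lemmas

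Fix an algorithm, an instance and an unkeyed set $\mathcal U$ of size $n\ge1$. Condition on $\omega$ and the seeds outside $\mathcal U$. Let $Z$ be any function of the execution with at most $2^r$ possible values. For each value $z$, let $S_z$ be a set of outputs regarded as correct. Define

$$
\Lambda=\begin{cases}
r+K(2b+3\log m)&\text{for oblivious algorithms},\\
r+K^2(b+3\log m)&\text{for addressed algorithms}.
\end{cases} \tag{3}
$$

Write $X_i(k)=(\xi_i,o_i(1),\dots,o_i(k))$. Let $M_k(u,i)$ be the message that $u$ would send at iteration $k$ if its out-neighbor were $i$, including the formal case $i=u$. The entire table $M_k$ is determined before $\mathcal G(k)$ is drawn. In the matching model, we may assume that $g_i$ ignores the third component of each observation, since it repeats the first.

Draw ghost labels $a_{k,1},a_{k,2}\in\mathcal V$ for $1\le k\le K$, uniformly and independently of each other and of the execution. Define the *record* $W$ as follows.

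- For an oblivious algorithm, $W$ lists $Z$ and, for each $(k,j)$, the message sent by $a_{k,j}$ at iteration $k$.
- For an addressed algorithm, $W$ lists $Z$ and, for each $(k,j)$, the first $k-1$ observations of $a_{k,j}$.

Let $\mathcal W$ be the set of all lists of this format. In the two cases, $\log|\mathcal W|$ is at most $r+2Kb$ and $r+K(K-1)(b+2\log m)$, respectively. Hence

$$
|\mathcal W|\,m^{3K}\le e^{\Lambda}. \tag{4}
$$

Every $w\in\mathcal W$ specifies a value $z^w$ and a message $M^w_{k,j}(i)$ from ghost $a_{k,j}$ to each agent $i$. In the oblivious case, this message is read from $w$. In the addressed case, it is computed by running the ghost's program with its true seed on the observations listed in $w$. For fixed $w$, these messages depend only on the labels and seeds of the ghosts. For the true record,

$$
z^W=Z,\qquad M^W_{k,j}(i)=M_k(a_{k,j},i). \tag{5}
$$

For $i\in\mathcal U$ and a sequence $o$ of $K$ observations, define

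$$
h^w_{i,K}(\xi,o)=\mathbb 1\{g_i(\xi,o)\in S_{z^w}\}-\Pr_{\xi_i'}\{g_i(\xi_i',o)\in S_{z^w}\}. \tag{6}
$$

For $k=K,\dots,1$, define recursively

$$
h^w_{i,k-1}(X)=\frac1{2m}\sum_{j=1}^2\sum_{v\in\mathcal V}h^w_{i,k}\big(X,(a_{k,j},M^w_{k,j}(i),v)\big). \tag{7}
$$

All these functions take values in $[-1,1]$. Also set

$$
H^w_{i,k}(u,v)=h^w_{i,k}\big(X_i(k-1),(u,M_k(u,i),v)\big),
$$

so that $h^w_{i,k}(X_i(k))=H^w_{i,k}(p_k(i),q_k(i))$.

Fix $0<\theta\le1/1216$. Put $\tau=608\theta\le1/2$ and $F(t)=t-\tau t^2$, and define

$$
Q_k^w=\sum_{i\in\mathcal U}F\big(h^w_{i,k}(X_i(k))\big),\qquad
\bar Q_k^w=\sum_{i\in\mathcal U}\langle F(H^w_{i,k})\rangle,\qquad
\Gamma_k^w=\sum_{i\in\mathcal U}\operatorname{Var}(H^w_{i,k}),
$$

$$
D^w=Q_0^w+\sum_{k=1}^K\Big(Q_k^w-\bar Q_k^w-\frac\tau2\Gamma_k^w\Big). \tag{8}
$$

The next three lemmas are proved in the Appendix.

**Lemma 1.** Let $p,q$ be the neighbor maps of one random graph. For $i\in\mathcal V$, let $c_i:\mathcal V^2\to[-1/4,1/4]$ satisfy $\langle c_i\rangle=0$. In the matching model, suppose also that $c_i$ depends only on its first argument. Then

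$$
\mathbb E\exp\Big(\sum_i c_i(p(i),q(i))\Big)\le m^3\exp\Big(76\sum_i\langle c_i^2\rangle\Big).
$$

**Lemma 2.** For every fixed $w\in\mathcal W$,

$$
\mathbb E\,e^{\theta D^w}\le m^{3K}\exp(2K\theta+n\theta^2/2).
$$

**Lemma 3.** For the true record, $\mathbb E\,Q_K^W\le\mathbb E\,D^W$.

### B. Lower Bound Results

The first result says that the replay attack succeeds almost as often as the agents do.

**Theorem 1.** In either graph model, consider any oblivious or addressed algorithm and an unkeyed set $\mathcal U$ of size $n\ge1$. Let $Z$, $S_z$ and $\Lambda$ be as above. Let $\pi$ be the probability that a uniformly chosen agent of $\mathcal U$ outputs an element of $S_Z$, and let $\pi'$ be the corresponding probability for Algorithm 1. Then

$$
\pi'\ge\pi-50\sqrt{\Lambda/n}. \tag{9}
$$

*Proof.* It suffices to prove (9) under the conditioning of Section IV-A and then average. We may assume $\Lambda/n<1/2500$, since otherwise (9) is trivial. Take $\theta=\frac1{25}\sqrt{\Lambda/n}<1/1250$.

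Jensen's inequality, Lemma 2 and (4) give

$$
e^{\theta\mathbb E D^W}\le\mathbb E\,e^{\theta D^W}\le\sum_{w\in\mathcal W}\mathbb E\,e^{\theta D^w}\le\exp(\Lambda+2K\theta+n\theta^2/2).
$$

By (5) and (6),

$$
n(\pi-\pi')=\mathbb E\sum_{i\in\mathcal U}h^W_{i,K}(X_i(K)).
$$

Since $t\le F(t)+\tau$ on $[-1,1]$, Lemma 3 yields

$$
\pi-\pi'\le\frac{\mathbb E D^W}{n}+\tau\le\frac{\Lambda}{n\theta}+\frac{2K}{n}+609\theta.
$$

The first and last terms sum to $49.36\sqrt{\Lambda/n}$. Since $\Lambda\ge6K$, the middle term is at most $\Lambda/(3n)\le\frac1{150}\sqrt{\Lambda/n}$. This proves (9). ∎

**Theorem 2.** In either graph model, consider an accurate algorithm for the class in Assumption 1 that has an unkeyed set of size $n$. Suppose that either

(a) the algorithm is oblivious and $K(b+\log m)\le10^{-6}n$, or

(b) the algorithm is addressed and $K^2(b+\log m)\le10^{-6}n$.

Then there are two quadratic instances that an eavesdropper distinguishes with advantage at least $1/2$ by running one agent's program once. In particular, accurate and secret keyless algorithms with efficient agents need

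$$
K=\Omega\Big(\frac m{b+\log m}\Big)\ \text{ if oblivious},\qquad
K=\Omega\Big(\sqrt{\frac m{b+\log m}}\Big)\ \text{ if addressed}.
$$

*Proof.* Take a subset $\mathcal U$ of the unkeyed set with size $\min\{n,m/2\}\ge n/2$. It is also unkeyed. Choose a set $\mathcal B$ of $m/2$ agents disjoint from $\mathcal U$. For $\nu\in\{0,1\}$, let

$$
f_i^\nu(x)=\frac\mu2\|x\|^2-\nu R\,\mathbb 1\{i\in\mathcal B\}\,e_1^Tx.
$$

Both instances satisfy Assumption 1. Their minimizers are $0$ and $\frac R{2\mu}e_1$, which are more than $2\varepsilon$ apart. The objectives in $\mathcal U$ do not depend on $\nu$, so Algorithm 1 can be run without knowing $\nu$.

Apply Theorem 1 to each instance, with $r=0$ and with the $\varepsilon$-ball around its minimizer as the correct set. Either hypothesis gives $\Lambda/|\mathcal U|\le6\cdot10^{-6}$. The replayed output therefore lies in the correct ball with probability at least

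$$
0.9-50\sqrt{6\cdot10^{-6}}>3/4.
$$

The eavesdropper guesses the instance whose minimizer is nearer to this output. It is right with probability more than $3/4$ on each instance. ∎

**Remark 1.** The bounds also apply to group key agreement. Suppose that all agents output the same key with probability at least $0.9$. Let $Z$ be the first bit of agent 1's key, so that $r=1$, and let $S_z$ be the set of keys beginning with $z$. Under (a) or (b), we have $\Lambda/n\le3\cdot10^{-6}$. The eavesdropper then predicts $Z$ with probability more than $3/4$.

**Remark 2.** The proof never examines how messages are computed. Homomorphic encryption, obfuscation, random oracles and network coding are therefore all covered. A dealer may also give arbitrary correlated secrets to the agents outside the unkeyed set. For example, giving the key to half of the agents changes only the constant in the lower bound.

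## V. Convergence and Privacy Analysis

We now show that the exponents in Theorem 2 are optimal. The next two lemmas use standard arguments, as in [3], [4]. We prove them in the Appendix to make the dependence on $m$ and on the message length explicit.

**Lemma 4.** In both graph models, $\mathbb E\|A(k)z\|^2\le\frac12\|z\|^2$ whenever $\mathbf 1^Tz=0$. Consequently, the probability vector $z_t=A(t)\cdots A(1)e_u$ satisfies

$$
\mathbb E\|z_t\|^2\le\frac1m+2^{-t},\qquad
\Pr\Big\{\min_i(z_t)_i<\frac1{2m}\Big\}\le4m^22^{-t}.
$$

**Lemma 5.** Under Assumptions 1 and 2, suppose that the agents share a uniformly random secret key. For suitable $\eta$ and $\delta$, the keyed algorithm is secret and uses $O(\log m)$ iterations with $O(\log m)$ bits per message. With probability at least $1-m^{-4}$, all outputs are within $\varepsilon$ of $x^*$.

**Theorem 3.** Under Assumptions 1 and 2, and for $b\ge\ell$, there are accurate and secret keyless algorithms with the following iteration counts.

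(a) In either graph model, an oblivious algorithm uses $O((m\ell/b+1)\log m)$ iterations.

(b) In either graph model, an addressed algorithm uses $O((\sqrt{m\ell/b}+\log m)\log^2m)$ iterations.

(c) If the matching model is relaxed to allow two consecutive exchanges on each matching, $O(\log m)$ iterations suffice.

(d) If either model is relaxed by announcing all graphs in advance, and $b\ge C\ell\log m$ for a sufficiently large constant $C$, then $O(\log^2m)$ iterations suffice.

*Proof.* In each case, we distribute the key with failure probability at most $m^{-2}$. Accuracy then follows from Lemma 5, because $m^{-2}+m^{-4}<0.1$. Secrecy is treated at the end.

(a) Use Algorithm 2. After an item from $u$ has been flooded for $t$ iterations, its holders form the support of $z_t$. By Lemma 4, a flood fails with probability at most $4m^22^{-t_0}\le1/(2m^3)$. There are $2(m-1)$ items, and flooding them takes at most $2\lceil m/\lfloor b/\ell\rfloor\rceil t_0$ iterations.

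(b) Use Algorithm 3. Its messages fit in $b$ bits, since $2^j\ell\le b$ and a batch has at most one packet for each destination.

Fix a packet from $u$ and one trial. After step 1, its holders form the support of $z=A(j)\cdots A(1)e_u$. After step 2, they include the support of the probability vector

$$
y=\frac1T\sum_{t=1}^T\Pi(j+t)z.
$$

By Cauchy–Schwarz, their number $N$ satisfies $1/N\le\|y\|^2$. Given $z$, the summands are independent. Their common mean is a probability vector with entries at most $1/(m-1)$. Since $T\ge2$ and $m\ge4$, Lemma 4 gives

$$
\mathbb E\|y\|^2\le\frac{\mathbb E\|z\|^2}{T}+\frac1{m-1}\le\frac{2^{-j}}T+\frac2m.
$$

If the destination is not already a holder, each iteration of step 3 connects one of these $N$ holders to it with probability at least $N/m$, independently. Using $e^{-t}\le1/(et)$, the failure probability of the trial is at most

$$
\mathbb E\,e^{-NT/m}\le\frac m{eT}\,\mathbb E\|y\|^2\le\frac1e\Big(\frac14+1\Big)<\frac12.
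$$

After all repetitions, a packet is lost with probability at most $1/(2m^3)$. There are $2(m-1)$ packets in $2\lceil\log m\rceil$ batches, and each trial takes $j+2T$ iterations.

(c) In the first exchange, partners send their public keys. In the second, every holder of the AES key encrypts it for its partner. The key spreads exactly as a flooded item does, so $t_0$ iterations suffice.

(d) Use the batches of Algorithm 3, and route each packet through a random relay as in [20]. Give each batch two consecutive windows of $t$ iterations. A *lazy path* in a window either stays or follows the outgoing link at each iteration. By Lemma 4, except with probability $8m^32^{-t}$, every ordered pair of agents is joined by at least $2^t/(2m)$ lazy paths in each window.

On this event, each source chooses a uniform relay, a uniform path to the relay in the first window, and a uniform path from the relay to the destination in the second. The route is attached to the packet using $2t$ bits. Any particular first-window path from the source, or second-window path to the destination, is chosen with probability at most $2^{1-t}$.

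Exactly $2^{t-1}$ lazy paths of a window use a given link at a given iteration. Since sources are distinct and destinations are distinct, the expected load of that link is at most one. Packets choose independently, so the load reaches $s$ with probability at most $1/s!\le2^{1-s}$. Take $t$ and $s$ to be sufficiently large multiples of $\log m$. A union bound over batches, iterations and links gives failure probability at most $m^{-2}$.

*Secrecy.* In all four algorithms, the pattern of deliveries and blanks depends only on the graphs and routing coins. Apart from this pattern, the eavesdropper sees public keys, public-key encryptions of the AES key, and fixed-length counter-mode ciphertexts whose plaintexts do not depend on the key. By semantic security, we may replace the public-key ciphertexts one at a time with encryptions of zero. We may then replace the pseudorandom function with a random function. The resulting view does not depend on the instance. ∎

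## VI. Conclusions

On random rings and matchings, the pre-shared key of [1] cannot be removed at polylogarithmic cost if messages are short and the optimizer must remain secret. Up to factors polynomial in $\ell$ and $\log m$, the keyless iteration complexity is $m/b$ for oblivious algorithms and $\sqrt{m/b}$ for addressed ones, for $\ell\le b\le m$. The keyed algorithm needs only $O(\log m)$ iterations.

Our constants are not optimized, so the separation is asymptotic. We have not determined the exact dependence on the security parameter. Graphs that remain unchanged for several iterations are another open case.

## Appendix

### A. Proof of Lemma 1

We use two published inequalities. The first is due to Carlen, Lieb and Loss [17, Theorem 1.1 and (1.4)]. If $\phi$ is a uniform bijection between two sets of size $N$ and the functions $\chi_i$ are nonnegative, then

$$
\mathbb E\prod_i\chi_i(\phi(i))\le\prod_i\Big(\frac1N\sum_u\chi_i(u)^2\Big)^{1/2}. \tag{10}
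$$

The second is the bounded-differences inequality [18]. If $\Psi$ is a function of independent variables, and changing variable $l$ changes $\Psi$ by at most $d_l$, then

$$
\mathbb E\,e^{\Psi}\le\exp\Big(\mathbb E\Psi+\frac18\sum_ld_l^2\Big). \tag{11}
$$

Given the graph, choose $\sigma\in\{\pm1\}^m$ uniformly among the sign vectors for which every edge joins opposite signs. Then $\sigma$ is uniform among balanced sign vectors. Given $\sigma$, the graph is uniform among the compatible graphs. Let $\mathcal V_+$ and $\mathcal V_-$ be the sign classes, and let $\langle\cdot\rangle_i$ denote the average over pairs $(u,v)$ in the class opposite to $i$.

In the ring model, the restrictions of $p$ and $q$ to $\mathcal V_+$ are distributed as two independent uniform bijections onto $\mathcal V_-$, conditioned on $p^{-1}q$ being a single cycle. That event has probability $2/m$. Dropping the conditioning and applying (10) first to $p$ and then to $q$ gives

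$$
\mathbb E\Big[\prod_{i\in\mathcal V_+}e^{2c_i(p(i),q(i))}\,\Big|\,\sigma\Big]\le\frac m2\prod_{i\in\mathcal V_+}\langle e^{4c_i}\rangle_i^{1/2}.
$$

In the matching model, one application of (10) gives the same bound. It holds for $\mathcal V_-$ by symmetry.

Put $\psi_i=e^{4c_i}-1$. Cauchy–Schwarz and $1+t\le e^t$ yield

$$
\mathbb E\big[e^{\sum_ic_i(p(i),q(i))}\mid\sigma\big]\le\frac m2\prod_i\langle e^{4c_i}\rangle_i^{1/4}\le\frac m2e^{\Psi(\sigma)},
$$

where

$$
\Psi(\sigma)=\frac1{m^2}\sum_{i,u,v}\psi_i(u,v)\,\mathbb 1\{\sigma_u=\sigma_v\ne\sigma_i\}.
$$

Independent uniform signs are balanced with probability at least $1/(m+1)$. At the cost of a factor $m+1$, we may therefore bound $\mathbb Ee^\Psi$ for independent signs.

Write $\Sigma=\sum_i\langle c_i^2\rangle$. Since $|4c_i|\le1$, we have $|\psi_i|\le8|c_i|\le2$ and $\langle\psi_i\rangle\le16\langle c_i^2\rangle$. The indicator in $\Psi$ has mean $1/4$ when $i,u,v$ are distinct. For the at most $3m^2$ other triples, its mean is $0$ or $1/2$. Thus

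$$
\mathbb E\Psi\le4\Sigma+3/2.
$$

For $d_l$, take $m^{-2}$ times the sum of $|\psi_i(u,v)|$ over the triples containing $l$. There are at most $3m^2$ such triples, and each triple contains at most three labels. By Cauchy–Schwarz,

$$
\sum_ld_l^2\le9\sum_i\langle\psi_i^2\rangle\le576\,\Sigma.
$$

Now (11) gives $\mathbb Ee^\Psi\le e^{3/2+76\Sigma}$. Finally, $e^{3/2}m(m+1)/2\le m^3$ for $m\ge4$. ∎

### B. Proof of Lemma 2

Condition on the ghost labels, all seeds and the first $k-1$ graphs. Since $w$ is fixed, every function $H^w_{i,k}$ is now determined, while $\mathcal G(k)$ retains its distribution. Put

$$
c_i=\theta\big(F(H^w_{i,k})-\langle F(H^w_{i,k})\rangle\big)
$$

for $i\in\mathcal U$, and $c_i=0$ otherwise. In the matching model, $c_i$ does not depend on its second argument.

On $[-1,1]$, the function $F$ is increasing and $2$-Lipschitz, and its range has length $2$. Hence $|c_i|\le2\theta\le1/4$ and $\sum_i\langle c_i^2\rangle\le4\theta^2\Gamma_k^w$. Since $76\cdot4\theta^2=\theta\tau/2$, Lemma 1 shows that the conditional expectation of

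$$
\exp\Big(\theta\big(Q_k^w-\bar Q_k^w-\tfrac\tau2\Gamma_k^w\big)\Big)
$$

is at most $m^3$. Applying this for $k=K,\dots,1$ gives $\mathbb Ee^{\theta D^w}\le m^{3K}\,\mathbb Ee^{\theta Q_0^w}$.

Next, condition only on the labels and seeds of the ghosts. This determines each function $h^w_{i,0}$. By (6) and (7), it is an average of functions that have mean zero under the law of $\xi_i$. For the agents of $\mathcal U$ that are not ghosts, the variables $h^w_{i,0}(\xi_i)$ are therefore independent, centered and contained in $[-1,1]$. The at most $2K$ ghosts contribute at most one each. Since $F(t)\le t$, inequality (11) gives

$$
\mathbb Ee^{\theta Q_0^w}\le\exp(2K\theta+n\theta^2/2).\qquad ∎
$$

### C. Proof of Lemma 3

By (8),

$$
Q_K^W-D^W=\sum_{k=1}^K\Big(\bar Q_k^W+\frac\tau2\Gamma_k^W-Q_{k-1}^W\Big). \tag{12}
$$

Fix $k$, and condition on the entire execution and on the ghost labels of iterations $k+1,\dots,K$. By (5)–(7), this determines $H=H^W_{i,k}$ for every $i\in\mathcal U$. The labels $a_{k,1}$ and $a_{k,2}$ are still independent and uniform.

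Let $\tilde H(u)=m^{-1}\sum_vH(u,v)$. By (5) and (7),

$$
Y:=h^W_{i,k-1}(X_i(k-1))=\frac{\tilde H(a_{k,1})+\tilde H(a_{k,2})}2.
$$

The conditional mean of $Y$ is $\langle H\rangle$, and its conditional variance is at most $\operatorname{Var}(H)/2$. The conditional mean of $F(Y)$ is therefore at least

$$
\langle H\rangle-\tau\langle H\rangle^2-\frac\tau2\operatorname{Var}(H)=\langle F(H)\rangle+\frac\tau2\operatorname{Var}(H).
$$

Summing over $i\in\mathcal U$ shows that each term of (12) has nonpositive expectation. ∎

### D. Proof of Lemma 4

In both models, $\mathbb E\Pi(k)=(\mathbf 1\mathbf 1^T-I)/(m-1)$. For $\mathbf 1^Tz=0$,

$$
\mathbb E\|A(k)z\|^2=\tfrac12\|z\|^2+\tfrac12z^T\mathbb E[\Pi(k)]z\le\tfrac12\|z\|^2.
$$

The matrices $A(k)$ are independent and doubly stochastic, so $\mathbb E\|z_t-\mathbf 1/m\|^2\le2^{-t}$. The two remaining claims follow from orthogonality and Markov's inequality. ∎

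### E. Proof of Lemma 5

Choose $\eta$ so that $\zeta:=\eta L=\frac1{100}\sqrt{\mu/L}$. Rounding adds to each line of (2) a matrix with zero column sums and entries of magnitude at most $\delta$. Writing bars for averages over agents, we therefore have

$$
\bar s(k)=\frac1m\sum_i\nabla f_i(x_i(k)),\qquad \bar x(k+1)=\bar x(k)-\eta\bar s(k).
$$

Let $\alpha_k,\beta_k,\gamma_k$ be the root mean squares of

$$
\sqrt m\,\|\bar x(k)-x^*\|,\qquad\|\mathbf x(k)-\mathbf 1\bar x(k)^T\|,\qquad\eta\|\mathbf s(k)-\mathbf 1\bar s(k)^T\|,
$$

respectively. Put $\rho=1/\sqrt2$ and $\delta'=(1+\eta)\delta\sqrt{md}$. A gradient step on $f$ contracts distances by $1-\eta\mu$. For $k\ge1$, smoothness and Lemma 4 thus give

$$
\alpha_{k+1}\le(1-\eta\mu)\alpha_k+\zeta\beta_k,\qquad
\beta_{k+1}\le\rho(\beta_k+\gamma_k)+\delta'.
$$

The root mean square of $\|\mathbf x(k+1)-\mathbf x(k)\|$ is at most $\beta_{k+1}+\beta_k+\zeta(\alpha_k+\beta_k)$. Hence

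$$
\gamma_{k+1}\le\rho\gamma_k+\zeta(\zeta\alpha_k+2\beta_k+\gamma_k+\delta')+\delta'.
$$

For $E_k=\alpha_k+8\zeta\beta_k+32\zeta\gamma_k$, these inequalities imply

$$
\begin{aligned}
E_{k+1}&\le(1-\eta\mu+32\zeta^3)\alpha_k+\big(\tfrac18+\rho+8\zeta\big)8\zeta\beta_k+\big(\tfrac54\rho+\zeta\big)32\zeta\gamma_k+\delta'\\
&\le(1-\eta\mu/2)E_k+\delta'.
\end{aligned}
$$

Assumption 1 and the bounded initial weights give $E_1=O(\sqrt m)$. Take $\delta$ to be a sufficiently small constant times $m^{-3}$. After $K=O(\log m)$ iterations,

$$
\alpha_K+\beta_K\le E_K/(8\zeta)\le\varepsilon/m^2.
$$

By Markov's inequality, $\|\mathbf x(K)-\mathbf 1x^{*T}\|>\varepsilon$ with probability at most $m^{-4}$.

If $N_k$ is the largest magnitude of an entry of $\mathbf x(k)$ or $\mathbf s(k)$, then $N_{k+1}\le C'(N_k+1)$ for a constant $C'$. All transmitted numbers thus have magnitude $m^{O(1)}$ and need $O(\log m)$ bits. Finally, counters never repeat. Replacing the pseudorandom function with a random function makes all ciphertexts independent and uniform, which proves secrecy. ∎
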